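# Inverse problem for the distributions of extremal eigenvalues of unitary ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a unitary-invariant ensemble with an atomless weight can be recovered from its largest eigenvalues. Let $N\ge2$, and let $F$ be a continuous distribution whose lower tail has extreme-value index $\xi$. If $N(N-1)|\xi|<1$, then $F$ is the law of the largest eigenvalue of exactly one $N\times N$ ensemble. If $N(N-1)|\xi|>1$, there is no such ensemble. It follows that, among ensembles of the same size, the GUE and all ensembles with convex potentials are characterized by the law of their largest eigenvalue, and that the Tracy–Widom law is attained exactly at every finite $N$. Without a tail condition, uniqueness can fail. The joint law of the two largest eigenvalues determines both $N$ and the weight with no tail condition, and its convergence to the Airy limit forces that of the $k$ largest eigenvalues for every $k$. Finally, a kernel that satisfies Tracy and Widom's criteria, with component functions decaying rapidly at $+\infty$, is determined near $+\infty$, within this class, by its Fredholm determinants on half-lines.

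## 1. Introduction

Since the work of Gaudin and Mehta [1], distributions of individual eigenvalues have been computed by passing from a weight to a kernel $\mathbf K$, and from the kernel to a determinant. For the largest eigenvalue $x_1$ of a unitary ensemble the result is

$$F(s):=\mathbb P(x_1\le s)=\mathrm{Det}\bigl(\mathbb I-\mathbf K_{(s,\infty)}\bigr).\tag{1}$$

Tracy and Widom evaluated Eq. (1) for the Airy kernel [2], obtaining the law $F_2$, and then for all kernels built from a traceless $2\times2$ system with rational coefficients [3]. Joint distributions of two extremal eigenvalues were obtained in Refs. [4,5]. Nishigaki [6] showed that conditioning on the loci of particles preserves the Tracy–Widom (TW) class, which brings all Jánossy densities within reach of the same method. For later developments see Refs. [7,8].

One motivation given in Ref. [6] is the extraction of a system's constants by fitting these distributions to data. Such a fit runs Eq. (1) backward, and it is natural to ask whether this is possible when the whole model is unknown. Which laws occur on the left-hand side? Does the law determine the ensemble? What does the second eigenvalue add?

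The purpose of this article is to answer these questions for atomless weights. Under a condition on the lower tail of $F$, with a sharp constant, there is exactly one ensemble of size $N$ that produces $F$ (Theorem 1). One eigenvalue then determines the weight when the size is known, but it does not in general determine the size. Two eigenvalues always determine both, and they suffice to test edge universality (Theorem 2). Within the TW class with rapid decay at $+\infty$, one eigenvalue determines the kernel near $+\infty$, whatever its rank (Theorem 3).

To our knowledge these inverse problems have not been treated before. The nearest results use more data. The one-particle density determines the external potential of a classical gas [9]. The whole top curve determines a Brownian Gibbsian line ensemble [10]. The hierarchy of loop equations characterizes the Airy process [11]. For suitably regular weights, soft-edge universality follows from convergence of the kernel on the diagonal [12]. In another direction, Barhoumi-Andréani and Nikeghbali realize laws of extremal eigenvalues by independent, non-identically distributed variables (see Ref. [13] and references therein).

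In Sect. 2 we recall the formula for Jánossy densities and turn the inverse problem into a flow of moment matrices. In Sect. 3 we solve it and show that a tail condition is needed. In Sect. 4 we treat two settings in which $N$ need not be known. Section 5 applies the results to the standard ensembles, and Sect. 6 lists what remains open.

## 2. Jánossy density and the moment flow

Fix $N\ge2$. A *weight* is a nonzero positive Borel measure $\mu$ on $\mathbb R$, without atoms, such that $\int(1+x^2)^{N-1}d\mu<\infty$. We normalize it so that

$$\Delta(x)^2\prod_{i=1}^Nd\mu(x_i),\qquad \Delta(x)=\prod_{i<j}(x_i-x_j),\tag{2}$$

is a probability measure on $x_1>\dots>x_N$. Let $a=\inf\operatorname{supp}\mu\ge-\infty$ and $v(x)=(1,x,\dots,x^{N-1})^T$. For $s>a$ put

$$M(s)=\int_{(-\infty,s]}vv^T\,d\mu,\qquad K_s(x,y)=v(x)^TM(s)^{-1}v(y).\tag{3}$$

Heine's formula says that $F(s)=\det M(s)$. Thus $F$ is continuous and $a=\inf\{s:F(s)>0\}$. Add masses $\epsilon_i$ at $x_1,\dots,x_k$ in Heine's formula and extract the coefficient of $\epsilon_1\cdots\epsilon_k$. This gives the known expression [14] for the Jánossy density of $(s,\infty)$ with respect to $\mu$:

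$$\int_{s\ge x_{k+1}>\dots>x_N}\Delta(x)^2\prod_{j>k}d\mu(x_j)=F(s)\det\bigl[K_s(x_i,x_j)\bigr]_{i,j=1}^k.\tag{4}$$

The right-hand side vanishes for $k>N$. For $k=1$ and $x_1=s$ we get

$$dF=Z\,d\mu,\qquad Z(s):=F(s)K_s(s,s).\tag{5}$$

The left-hand side of Eq. (4) shows that *$Z$ is nondecreasing*.

Now let $F$ be any continuous distribution function. For $t<0$ set

$$Q(t)=\inf\{s:F(s)\ge e^t\},\qquad v_t=v(Q(t)).$$

The map $Q$ is strictly increasing, satisfies $F(Q(t))=e^t$, and carries $e^tdt$ to $dF$. We order symmetric matrices as quadratic forms. For $G>0$ define

$$\Lambda_t(G)=\bigl(v_t^TG^{-1}v_t\bigr)^{-1}=\max\{c:\ c\,v_tv_t^T\le G\}.\tag{6}$$

This function of $G$ is monotone and homogeneous of degree one. Consider locally absolutely continuous, positive definite solutions of

$$G'(t)=\lambda(t)\,v_tv_t^T,\qquad\lambda(t):=\Lambda_t(G(t)).\tag{7}$$

By Eq. (6) we have $0\le G'\le G$ and $\operatorname{tr}G^{-1}G'=1$, so

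$$G(u)\le G(t)\le e^{t-u}G(u)\quad(u\le t),\qquad(\log\det G)'=1.\tag{8}$$

The right-hand side of Eq. (7) depends on $v_t$ only through its direction. It is therefore locally Lipschitz in $G$, uniformly in $t$. Each positive definite initial value gives a unique solution up to $t=0$, which depends continuously on that value.

**Lemma 1.** *Weights whose largest eigenvalue has law $F$ correspond one-to-one to solutions of Eq. (7) on $(-\infty,0)$ with*

$$\det G(t)=e^t,\qquad G(-\infty)=0.\tag{9}$$

*Here $G(t)=M(Q(t))$, and $\mu$ is the image of $\lambda(t)dt$ under $Q$. For such a solution, $e^{-t}\lambda(t)$ is nonincreasing.*

*Proof.* Given $\mu$, Eq. (5) shows that it is the image of $e^tdt/Z(Q(t))=\Lambda_t(M(Q(t)))\,dt$. This yields Eqs. (7) and (9) and the monotonicity.

Conversely, given $G$, let $\mu$ be the image of $\lambda\,dt$. It has no atoms since $Q$ is injective, and it has the required moments by Eq. (8). Since $Q(t)\le s$ is equivalent to $e^t\le F(s)$, we have $M(s)=G(\log F(s))$, and hence $\det M(s)=F(s)$. ∎

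**Lemma 2.** *Let $G$ solve Eq. (7) on $[u,0)$, and let $H>0$ solve $H'=(1+\varepsilon)\Lambda_t(H)v_tv_t^T$ with $\varepsilon$ integrable. Put $\theta(t)=\int_u^t|\varepsilon|$. If $\alpha H(u)\le G(u)\le\beta H(u)$ with $\alpha>0$, then*

$$\alpha e^{-\theta(t)}H(t)\le G(t)\le\beta e^{\theta(t)}H(t)\qquad(t\ge u).$$

*Proof.* Take $\tilde\beta>\beta$ and $B=\tilde\beta e^\theta H$. Since $B\ge\Lambda_t(B)v_tv_t^T$,

$$B'=|\varepsilon|B+(1+\varepsilon)\Lambda_t(B)v_tv_t^T\ge\Lambda_t(B)v_tv_t^T.$$

As long as $G\le B$ we thus have $(B-G)'\ge0$, and so $B-G\ge B(u)-G(u)>0$. The inequality $G\le B$ therefore persists. Let $\tilde\beta\downarrow\beta$. The lower bound follows in the same way from $\tilde\alpha e^{-\theta}H$ with $0<\tilde\alpha<\alpha$. ∎

Differentiating truncated orthogonality data in $s$ is a standard tool for the direct problem [15]. In the inverse problem the difficulty is that Eq. (9) is imposed at a singular point of the flow.

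## 3. Inversion of the largest-eigenvalue distribution

### 3.1 Existence and uniqueness

We describe the lower tail of $F$ by its quantiles and their spacings,

$$q_n=Q(-n),\qquad\ell_n=q_n-q_{n+1}>0\qquad(n\ge1).$$

**Theorem 1.** *Let $N\ge2$ and let $F$ be a continuous distribution function. Suppose that, for some $C_0$ and some $0\le\kappa<1/(N(N-1))$,*

$$\ell_m/\ell_n\le C_0\,e^{\kappa|m-n|}\qquad\text{for all }m,n\ge1.\tag{10}$$

*Then there is exactly one weight for which the largest eigenvalue of the ensemble (2) has law $F$.*

*Proof.* Positive constants $c,C,\delta,\eta$ below depend only on $N,\kappa,C_0$. We regard matrices as quadratic forms on polynomials $p$ of degree less than $N$, so that $v(x)v(x)^T$ is the form $p(x)^2$.

*Step 1: reference matrices.* Put

$$\|p\|_n^2=\frac1{\ell_n}\int_{q_{n+1}}^{q_n}p^2dx,\qquad\Gamma_n=\gamma_n\|\cdot\|_n^2,$$

with $\gamma_n$ chosen so that $\det\Gamma_n=e^{-n}$. By scaling,

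$$\gamma_n=c_N\,e^{-n/N}\ell_n^{-(N-1)}.$$

Let $L=8N$, $I_n=[-n-1,-n]$ and $W_n=[-n-L,-n]$. We claim that

$$\gamma_nv_tv_t^T\le C\,\Gamma_n\qquad(t\in I_n),\tag{11}$$

$$\Gamma_m\le Ce^{-\delta(m-n)}\,\Gamma_n\qquad(m\ge n),\tag{12}$$

$$\gamma_n\int_Ev_tv_t^T\,dt\ge c\,\Gamma_n\qquad(E\subset W_n,\ |E|\ge L/2).\tag{13}$$

By equivalence of norms, $p(x)^2\le CY^{2N-2}\|p\|_n^2$ whenever $Y\ge1$ and $0\le q_n-x\le Y\ell_n$. Taking $Y=1$ gives Eq. (11). Taking $Y=(\ell_n+\dots+\ell_m)/\ell_n$ gives

$$\Gamma_m\le Ce^{-(m-n)/N}\left(\frac{(\ell_n+\dots+\ell_m)^2}{\ell_n\ell_m}\right)^{N-1}\Gamma_n.$$

For $n\le j\le m$, Eq. (10) gives $\ell_j^2\le C_0^2e^{\kappa(m-n)}\ell_n\ell_m$. Since $(N-1)\kappa<1/N$, Eq. (12) follows.

For Eq. (13), note that $Q(W_n)\subset[q_n-C\ell_n,q_n]$. If $t,t'\in W_n$ and $t'-t\ge2$, then $[t,t']$ contains some $I_m$, so $Q(t')-Q(t)\ge c\ell_n$. By Lagrange interpolation there is $c'>0$ such that, for $p\ne0$, the set

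$$\{t\in W_n:\ |p(Q(t))|\le c'\|p\|_n\}$$

contains no $N$ points at mutual distances at least $2$. It is thus covered by $N-1$ intervals of length $4$. As $|E|\ge4N$, a part of $E$ of measure at least $4$ lies outside this set. This proves Eq. (13).

*Step 2: an a priori bound.* Let $G$ solve Eq. (7) on an interval $J$ with right endpoint $0$. Assume that $\det G=e^t$ and that $e^{-t}\lambda(t)$ is nonincreasing. If $W_n\subset J$, then

$$\lambda(t)\ge e^{-L}\lambda(-n)\qquad(t\in W_n).\tag{14}$$

Hence $G(-n)\ge c\,\gamma_n^{-1}\lambda(-n)\Gamma_n$ by Eq. (13). The matrices $G(-n)$ and $\Gamma_n$ have the same determinant, so $\lambda(-n)\le C\gamma_n$.

If $W_{m+1}\subset J$, it follows that $\lambda(t)\le e\lambda(-m-1)\le C\gamma_m$ on $I_m$. Then Eq. (11) gives

$$G(-m)-G(-m-1)\le C\,\Gamma_m.\tag{15}$$

*Step 3: existence.* Let $G_k$ solve Eq. (7) on $[-k,0)$ with $G_k(-k)=\Gamma_k$. Then $\det G_k=e^t$. Moreover $G_k(t)$ is the matrix $M(Q(t))$ of a weight, namely a uniform measure on $[q_{k+1},q_k]$ plus the image of $\lambda_k\,dt$. The function $Z$ of that weight equals $e^t/\lambda_k(t)$ at $Q(t)$, so Step 2 applies. For $n\le k-L$, Eqs. (8), (15) and (12) give

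$$G_k(-n)\le e^L\Gamma_k+C\sum_{m=n}^{k-L-1}\Gamma_m\le C\,\Gamma_n.$$

Since its determinant is fixed, $G_k(-n)$ stays in a compact set of positive definite matrices as $k\to\infty$. A diagonal subsequence converges to a solution $G$ on $(-\infty,0)$ with $\det G=e^t$ and $G(-n)\le C\Gamma_n\to0$. Lemma 1 supplies the weight.

*Step 4: uniqueness.* Let $G$ be any solution of Eqs. (7) and (9). Summing Eq. (15) over $m\ge n$ and then comparing determinants, we obtain

$$c\,\Gamma_n\le G(-n)\le C\,\Gamma_n.\tag{16}$$

By Eqs. (6) and (11), $\lambda(-n)\ge c\gamma_n$. Equations (13), (14) and (16) then give

$$\int_E\lambda\,v_tv_t^T\,dt\ge\eta\,G(-n)\qquad(E\subset W_n,\ |E|\ge L/2).\tag{17}$$

We finish with a contraction argument of Doeblin–Birkhoff type [16]. Let $\hat G$ be a second solution, with coefficient $\hat\lambda$. Let $\alpha(t),\beta(t)$ be the best constants in $\alpha G(t)\le\hat G(t)\le\beta G(t)$. By Lemma 2, $\alpha$ is nondecreasing and $\beta$ is nonincreasing. By Eq. (16), their limits at $-\infty$ satisfy $0<\alpha_*\le\beta_*<\infty$. By Eq. (6), $\alpha_*\le\hat\lambda/\lambda\le\beta_*$ everywhere.

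Put $d=\beta_*-\alpha_*$. If $\hat\lambda/\lambda\le\beta_*-d/2$ on at least half of $W_n$, then Eq. (17) gives

$$\beta_*G(-n)-\hat G(-n)=\int_{-\infty}^{-n}(\beta_*\lambda-\hat\lambda)\,v_tv_t^T\,dt\ge\frac{\eta d}2\,G(-n),$$

so $\beta(-n)\le\beta_*-\eta d/2$. Otherwise $\hat\lambda/\lambda\ge\alpha_*+d/2$ on at least half of $W_n$, and likewise $\alpha(-n)\ge\alpha_*+\eta d/2$. In either case

$$\beta(-n)-\alpha(-n)\le(1-\eta/2)\,d.$$

Letting $n\to\infty$ gives $d=0$. Thus $\hat G=\alpha_*G$, and the determinants force $\alpha_*=1$. ∎

We add three comments.

- Only $F$ is subject to a tail condition. The competing weights may be singular or have gaps in their support.
- The proof is constructive. By uniqueness, the whole sequence $G_k$ converges to $G$. The proof also shows that $\lambda\asymp\gamma_n$ on $I_n$, where $\asymp$ means that the ratio is bounded above and below by positive constants.
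- For an arbitrary continuous $F$, a solution of Eq. (7) is determined by $G(0)$. So a weight is always determined by $F$ together with its moments of orders $0,\dots,2N-2$.

### 3.2 Necessity of a tail condition

We say that the lower tail of $F$ has *index* $\xi\in\mathbb R$ if $\ell_{n+1}/\ell_n\to e^\xi$. This holds whenever $F$ is in the domain of attraction, for minima, of the extreme-value law of index $\xi$ (Theorem 1.1.6 of Ref. [17]). Gaussian and exponential tails have $\xi=0$. The tails $|s|^{-\gamma}$ and $(s-a)^\gamma$ have $\xi=1/\gamma$ and $\xi=-1/\gamma$, respectively.

**Proposition 1.** *Let $F$ be continuous with lower tail of index $\xi$, and let $N\ge2$. If $N(N-1)|\xi|<1$, exactly one ensemble (2) produces $F$. If $N(N-1)|\xi|>1$, none does. Theorem 1 fails for $\kappa=1/(N(N-1))$.*

*Proof.* Condition (10) holds for every $\kappa>|\xi|$, which gives the first statement.

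Put $b=N(N-1)$ and suppose that $F$ comes from a weight. If $a$ is finite, then

$$F(s)\le(s-a)^b\mu((a,s])^N=o\bigl((s-a)^b\bigr)\qquad(s\downarrow a).$$

If $a=-\infty$, use $|x-y|\le|xy|/|s|$ for $x,y\le s<0$ to get

$$F(s)\le|s|^{-b}\Bigl(\int_{-\infty}^sx^{2N-2}d\mu\Bigr)^N=o\bigl(|s|^{-b}\bigr)\qquad(s\to-\infty).$$

For $\xi<0$, the endpoint $a$ is finite and $q_n-a=e^{(\xi+o(1))n}$. For $\xi>0$, we have $a=-\infty$ and $|q_n|=e^{(\xi+o(1))n}$. Since $F(q_n)=e^{-n}$, both cases force $b|\xi|\le1$.

Finally, $F(s)=s^b$ on $[0,1]$ satisfies Eq. (10) with $\kappa=1/b$ and violates the first bound above. ∎

For an irregular tail, uniqueness can fail as well.

**Proposition 2.** *Let $\mu_0$ be the weight proportional to Lebesgue measure on $\bigcup_{n\ge1}B_n$, where $B_n=[-n,-n+e^{-n^2}]$. For every $N\ge2$, an $(N-1)$-parameter family of distinct weights has the same largest-eigenvalue law as $\mu_0$.*

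*Proof.* Let $F,Q,\lambda_0,\mathbb P,\mathbb E$ refer to $\mu_0$. Choose $g_1,\dots,g_N>0$ with product $1$. Set $g=g_j$ on $B_n$ when $n\equiv j\pmod N$, and put $X=\prod_ig(x_i)$.

Condition on $x_1=s\in B_n$, and consider the pattern $x_j\in B_{n+d_j}$, where $0=d_1\le\dots\le d_N$. Its unnormalized mass is at most

$$C(1+d_N)^{N^2}\exp\Bigl(-\sum_{j\ge2}(n+d_j)^2\Bigr),$$

with an extra factor $e^{-2n^2}$ if two of the $d_j$ coincide. The pattern $d_j=j-1$ has mass at least $c\exp(-\sum_{j\ge2}(n+j-1)^2)$. On summing, we find that all other patterns together have conditional probability $O(e^{-2n})$.

On the dominant pattern $X=1$. Hence, uniformly for $s\in B_n$,

$$\mathbb E[X\mid x_1=s]=1+O(e^{-2n}),\qquad\mathbb E[X\mid x_1\le s]=1+O(e^{-2n}).$$

The same estimates give $\mathbb P(x_1\in B_n)\asymp\exp(-\sum_{j=1}^N(n+j-1)^2)$. So the set of $t$ with $Q(t)\in B_n$ has length $O(n)$.

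Let $H(t)=\int_{-\infty}^{Q(t)}vv^Tg\,d\mu_0$. Heine's formula gives $\det H(t)=\mathbb E[X;\,x_1\le Q(t)]$. Thus $H$ satisfies the equation in Lemma 2 with

$$1+\varepsilon(t)=(\log\det H)'=\frac{\mathbb E[X\mid x_1=Q(t)]}{\mathbb E[X\mid x_1\le Q(t)]}.$$

By the estimates above, $\theta(t)=\int_{-\infty}^t|\varepsilon|$ is finite. As $t\to-\infty$, we also have $\varepsilon\to0$ and $e^{-t}\det H\to1$.

By Lemma 2, the solution of Eq. (7) that equals $H$ at $t=-k$ lies between $e^{-\theta}H$ and $e^\theta H$. A subsequential limit $G$ as $k\to\infty$ obeys the same bounds, and so satisfies Eq. (9). Moreover

$$\lambda(t)\sim\Lambda_t(H(t))\sim g(Q(t))\lambda_0(t)\qquad(t\to-\infty).$$

The weight given by Lemma 1 therefore has a density with respect to $\mu_0$ that is asymptotic to $g$. Different $g$ give different weights. ∎

## 4. Determination without knowledge of the size

### 4.1 The two largest eigenvalues

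Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the points of the Airy process.

**Theorem 2.** (i) *The joint law of $(x_1,x_2)$ in the ensemble (2) determines $N\ge2$ and $\mu$.*

(ii) *Consider any sequence of ensembles (2), with arbitrary sizes $N_n\ge2$ and weights $\mu_n$. If $(x_1,x_2)$ converges in law to $(\mathfrak a_1,\mathfrak a_2)$, then $N_n\to\infty$, and $(x_1,\dots,x_k)$ converges in law to $(\mathfrak a_1,\dots,\mathfrak a_k)$ for every $k$.*

Any centering and scaling is understood to be included in $\mu_n$.

*Proof.* Put $\tau_j=\log F(x_j)$, so that $x_j=Q(\tau_j)$ almost surely. Define

$$R_u(t,t')=\sqrt{\lambda(t)\lambda(t')}\;v_t^TG(u)^{-1}v_{t'},\qquad V(t,u)=R_u(t,u)\quad(u\le t).$$

The function $V$ is the triangular factor in the sense of Gohberg and Krein [18]. By Eq. (4), the density of $(\tau_1,\dots,\tau_k)$ on $0>t_1>\dots>t_k$ is

$$e^{t_k}\det\bigl[R_{t_k}(t_i,t_j)\bigr]_{i,j=1}^k.\tag{18}$$

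Equation (7) gives $\partial_uR_u(t,t')=-R_u(t,u)R_u(t',u)$, and hence

$$R_u(t,t')=V(t,t')+\int_u^{t'}V(t,r)V(t',r)\,dr\qquad(u\le t'\le t).\tag{19}$$

Since $V(t,t)=1$, Eq. (4) with $k=1$ becomes

$$\mathbb P(\tau_1\in dt,\ \tau_2\le u)=e^u\Bigl(1+\int_u^tV(t,r)^2dr\Bigr)dt\qquad(t>u).\tag{20}$$

We next show that

$$0<V(t,u)\le e^{(t-u)/2},\qquad V(t,u)\le V(t,r)V(r,u)\qquad(u\le r\le t).\tag{21}$$

The Cauchy–Schwarz inequality and Eq. (8) give $V(t,u)^2\le R_u(t,t)\le e^{t-u}$. By the reproducing property, $K_s(\cdot,s)$ is an orthogonal polynomial of degree $N-1$ for $(s-x)_+d\mu(x)$. Its zeros $z_j(s)$ are therefore real and less than $s$, which gives $V>0$.

Markov's monotonicity theorem (Theorem 7.1.1 of Ref. [19]) implies that multiplying a measure by a bounded nonincreasing function $f\ge0$ moves no zero of an orthogonal polynomial to the right. One applies it to the factors $1-\sigma+\sigma f$ and lets $\sigma\uparrow1$. With $f(x)=(s-x)_+/(s'-x)$ for $s<s'$, we see that each $z_j(s)$ is nondecreasing. Consequently

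$$\frac{V(t,u)}{V(r,u)}=\sqrt{\frac{\lambda(t)}{\lambda(r)}}\;\prod_j\frac{Q(t)-z_j(Q(u))}{Q(r)-z_j(Q(u))}$$

is nondecreasing in $u\le r$. At $u=r$ it equals $V(t,r)$. This proves Eq. (21).

(i) The law of $(x_1,x_2)$ determines $F$. By Eq. (20) and positivity, it determines $V$ almost everywhere, and hence all the densities (18). The size $N$ is the largest $k$ for which this density is nonzero. Dividing the law of $(x_1,\dots,x_N)$ by $\Delta^2$ recovers $\mu$.

(ii) The distribution functions of $x_1$ converge uniformly to $F_2$. So $(\tau_1,\tau_2)$ converges in law to $(\log F_2(\mathfrak a_1),\log F_2(\mathfrak a_2))$.

By Eq. (21), the functions $e^{-(t-u)/2}V_n(t,u)$ lie in $(0,1]$ and are monotone in each variable. They have locally uniformly bounded variation, so every subsequence of $V_n$ has a further subsequence that converges almost everywhere. By Eq. (20) and dominated convergence, the limit $V_\infty\ge0$ is determined by the law of $(\mathfrak a_1,\mathfrak a_2)$.

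Along such a subsequence, Eq. (19) shows that the densities (18) converge almost everywhere and locally boundedly. Their limit $p_k$ depends only on $V_\infty$. In particular, it is the same for all sequences satisfying the hypothesis.

The edge-scaled GUE is one such sequence, and its $k$ largest eigenvalues converge to the Airy points [2,20]. Hence $p_k$ is the probability density of $(\log F_2(\mathfrak a_j))_{j\le k}$. For a general sequence, Scheffé's lemma now gives convergence of the densities (18) to $p_k$ in $L^1$. In particular $N_n\ge k$ for large $n$. The quantile functions converge locally uniformly, which transfers the convergence to $(x_1,\dots,x_k)$. ∎

### 4.2 Kernels satisfying the Tracy–Widom criteria

The TW criteria [3,6] require that

$$K(x,y)=\frac{\varphi(x)\psi(y)-\psi(x)\varphi(y)}{x-y},\qquad\Psi'=\mathcal A\Psi,\qquad\Psi=(\varphi,\psi)^T,\tag{22}$$

with $\mathcal A$ rational and traceless. We take $\mathcal A$ and $\Psi$ real on a half-line $(x_0,\infty)$ free of poles. We call $K$ *rapidly decaying* if $\Psi(x)=O(x^{-k})$ for every $k$ as $x\to+\infty$. Neither positivity nor projectivity is assumed.

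**Theorem 3.** *Let $K_1,K_2$ be nonzero, rapidly decaying kernels of the form (22). If their Fredholm determinants (1) agree for all large $s$, then $K_1(x,y)=K_2(x,y)$ for all large $x,y$.*

The equality then extends by analytic continuation.

We use the Hukuhara–Turrittin theorem (Sect. 19 of Ref. [21]). It provides, for some integer $p\ge1$, a fundamental matrix $\Phi=T(x)x^\Omega e^{D(x)}$ for large positive $x$. Here $D$ is diagonal and polynomial in $x^{1/p}$ without constant term, and $\Omega$ is constant and commutes with $D$. The matrix $T$ has a formally invertible asymptotic expansion in descending powers of $x^{1/p}$.

Tracelessness makes $\det\Phi$ constant, so $D=\operatorname{diag}(-\Theta,\Theta)$. If $\operatorname{Re}\Theta\equiv0$, then $\Phi^{-1}$ is polynomially bounded and no nonzero solution decays rapidly. We may thus assume $\operatorname{Re}\Theta\to+\infty$. Then $\Omega$ is diagonal and $\Psi$ is a multiple of the first column. Since $\Psi$ is real, so are $\Theta$ and $\Omega_{11}$.

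Hence $e^\Theta\Psi$ has a nonzero asymptotic expansion in real powers of $x$, and $\Phi^{\pm1}=O(x^Ce^\Theta)$. From now on $C$ may depend on the kernels.

**Lemma 3.** *Let $\Psi_1,\Psi_2$ be nonzero, rapidly decaying solutions of two such systems, with the same $\Theta$. Let $u$ be a quadratic form in $\Psi_1$ plus a quadratic form in $\Psi_2$, with real rational coefficients. Then either $u=0$ for large $x$, or $u\sim cx^\alpha e^{-2\Theta}$ with $c\ne0$.*

*Proof.* All derivatives of $u$ have the same form as $u$. So each $e^{2\Theta}u^{(j)}$ has an asymptotic expansion in real powers of $x$ decreasing to $-\infty$.

Suppose the second alternative fails. Then $f=e^{2\Theta}u$ decays rapidly. So does $f'$, since $f'\sim cx^\alpha$ would give $|f(2x)-f(x)|\asymp x^{\alpha+1}$. By induction, every $e^{2\Theta}u^{(j)}$ decays rapidly.

Let $Y$ be the vector of the three quadratic monomials in $\Psi_1$ and the three in $\Psi_2$. It solves a rational system $Y'=\mathcal BY$, and every solution of the adjoint system is $O(x^Ce^{2\Theta})$. Write $u^{(j)}=c_jY$, with rational rows satisfying $c_{j+1}=c_j'+c_j\mathcal B$. We may assume $c_0\ne0$.

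Let $c_r$ be the first row that depends on its predecessors over $\mathbb R(x)$, and let $\mathcal C$ have rows $c_0,\dots,c_{r-1}$. Then $\mathcal C'+\mathcal C\mathcal B=\mathcal M\mathcal C$ for some rational $\mathcal M$. The vector $U=\mathcal CY=(u,\dots,u^{(r-1)})^T$ solves $U'=\mathcal MU$.

If $\zeta'=-\zeta\mathcal M$, then $\zeta U$ is constant and $\zeta\mathcal C$ solves the system adjoint to $Y'=\mathcal BY$. Since $\mathcal C$ has a rational right inverse, $\zeta=O(x^Ce^{2\Theta})$. Thus $\zeta U\to0$, so $\zeta U=0$ for every such $\zeta$. Hence $U=0$. ∎

*Proof of Theorem 3.* Put

$$\rho_i=K_i(x,x)=\varphi_i'\psi_i-\psi_i'\varphi_i,\qquad\omega_i=\varphi_i''\psi_i'-\psi_i''\varphi_i'.$$

As $K_i\ne0$, the analytic function $\rho_i$ is not identically zero. Lemma 3, applied to a single system, gives $\rho_i\sim c_ix^{\alpha_i}e^{-2\Theta_i}$ with $c_i\ne0$.

The functions $e^{\Theta_i}\Psi_i$ and their derivatives are polynomially bounded. By the mean value theorem, $|K_i(x,y)|\le C(xy)^Ce^{-\Theta_i(x)-\Theta_i(y)}$ for large $x,y$. The logarithmic derivative of Eq. (1) is the resolvent kernel at $(s,s)$ [3], and its Neumann series gives

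$$\partial_s\log\mathrm{Det}\bigl(\mathbb I-\mathbf K_{i,(s,\infty)}\bigr)=\rho_i(s)+\int_s^\infty K_i(x,s)^2dx+O\bigl(s^Ce^{-6\Theta_i(s)}\bigr).\tag{23}$$

The integral is $O(s^Ce^{-4\Theta_i(s)})$. The hypothesis therefore gives $\rho_1\sim\rho_2$, and so $\Theta_1=\Theta_2=:\Theta$. Next, $\rho_1-\rho_2=O(s^Ce^{-4\Theta})$, so Lemma 3 gives $\rho_1=\rho_2=:\rho$. What remains of Eq. (23) is

$$\int_s^\infty\bigl(K_2(x,s)^2-K_1(x,s)^2\bigr)dx=O\bigl(s^Ce^{-6\Theta(s)}\bigr).\tag{24}$$

Both $\varphi_i$ and $\psi_i$ solve $\rho y''-\rho'y'+\omega_iy=0$. For fixed large $s$, define

$$y_i(x)=\frac{(x-s)K_i(x,s)}{\rho(s)\sqrt{\rho(x)/\rho(s)}}.$$

Then $y_i(s)=0$, $y_i'(s)=1$, and

$$y_i''+S_iy_i=0,\qquad S_i=\frac{\omega_i}\rho+\frac12\Bigl(\frac{\rho'}\rho\Bigr)'-\frac14\Bigl(\frac{\rho'}\rho\Bigr)^2.$$

If $\omega_1=\omega_2$, then $y_1=y_2$ and the proof is complete. Otherwise, by Lemma 3 and after a possible exchange of indices, $S_1-S_2\sim cx^\alpha$ with $c>0$.

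For large $x$, one component of $\Psi_i$ has no zeros. The ratio of the other component to it is strictly monotone, because $\rho\ne0$. So $y_i>0$ on $(s,\infty)$. Sturm's identity

$$\bigl(y_1^2\,(y_2/y_1)'\bigr)'=(S_1-S_2)\,y_1y_2$$

then shows that $y_2\ge y_1$ on all of $(s,\infty)$.

The functions $S_i$ and $\rho'/\rho$ are polynomially bounded. For a sufficiently large fixed $b$ and $0<x-s\le s^{-b}$, we thus have $y_i\asymp x-s$ and $\rho(x)/\rho(s)\asymp1$. Integrating Sturm's identity twice gives $y_2/y_1-1\ge c's^\alpha(x-s)^2$ on this interval. The left-hand side of Eq. (24) is therefore

$$\int_s^\infty\rho(s)\rho(x)\,\frac{y_2^2-y_1^2}{(x-s)^2}\,dx\ \ge\ c''\rho(s)^2s^{\alpha-3b}.$$

Since $\rho(s)^2$ is comparable to a power of $s$ times $e^{-4\Theta(s)}$, this contradicts Eq. (24). ∎

## 5. Applications to random matrix theory

### 5.1 Gaussian and other convex potentials

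**Corollary 1.** *Let $d\mu=w\,dx$ be a weight with $w$ positive and log-concave on some interval $(a,s_0)$, where $a=\inf\operatorname{supp}\mu$. Then no other ensemble (2) of the same size has the same largest-eigenvalue law.*

This covers the GUE, all convex potentials, and all confining polynomial potentials.

*Proof.* Near $a$, either $w$ is nondecreasing or it has a finite positive limit. After lowering $s_0$, we have $w(x)\le2w(s)$ for $a<x<s<s_0$. Put $\sigma(s)=w(s)^{-1}\int_a^sw$. This function is nondecreasing, because the primitive of a log-concave function is log-concave.

On $y\ge0$, the function $f(y)=w(s-\sigma(s)y)/w(s)$ is log-concave, with $f(0)=1$, $f\le2$ and $\int f=1$. These conditions force $f(2)\le1/2$ and $f(1/4)\ge1/e$. Hence $f(y)\le2^{-y/2}$ for $y\ge2$, and $f\ge1/e$ on $[0,1/4]$. Rescaling the integrals that define $F$ and $Z$ gives

$$F\asymp w^N\sigma^{N^2},\qquad F'/F\asymp1/\sigma.$$

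It follows that $1\le\sigma(s)/\sigma(x)\le C(F(s)/F(x))^{1/N^2}$ for $a<x<s<s_0$. Since $\int_{q_{n+1}}^{q_n}F'/F=1$, we get $\ell_n\asymp\sigma(q_n)$ for large $n$. So Eq. (10) holds with $\kappa=1/N^2$, and Theorem 1 applies. ∎

For Laguerre and Jacobi weights with $w\sim c(x-a)^\nu$, scaling gives $F\sim c'(s-a)^{N(N+\nu)}$. The condition $N(N-1)|\xi|<1$ of Proposition 1 becomes $\nu>-1$. So these ensembles too are characterized among those of the same size, throughout their range of definition.

### 5.2 The Airy and Bessel kernels

**Corollary 2.** *For every $N\ge2$ there is exactly one ensemble (2) whose largest eigenvalue has the Tracy–Widom law $F_2$. Its weight has a positive continuous density, and*

$$w_N(x)\asymp|x|^{2N}F_2(x)^{1/N}\qquad(x\to-\infty).$$

*Any rapidly decaying kernel (22) that produces $F_2$ coincides with the Airy kernel near $+\infty$.*

*Proof.* By Ref. [2], $h(s)=(\log F_2)'(s)=\int_s^\infty q_{\rm HM}^2$. The Hastings–McLeod function satisfies $q_{\rm HM}(x)^2\sim-x/2$ as $x\to-\infty$. Thus $h(s)\sim s^2/4$, which gives $q_n\sim-(12n)^{1/3}$ and $\ell_n\sim4/q_n^2$. So $\xi=0$, and Proposition 1 applies for every $N$.

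By Eq. (5), $w_N=F_2'/Z$ is positive and continuous. At $x=Q(t)$ it equals $\lambda(t)h(x)$, and $\lambda\asymp\gamma_n$ on $I_n$ gives $w_N\asymp F_2^{1/N}h^N$. The last statement is Theorem 3. ∎

In particular, the two eigenvalues in Theorem 2 cannot be replaced by one.

Theorem 3 also applies to Jánossy densities. Condition the Airy process to have particles at distinct loci $t_1,\dots,t_k$. By Ref. [6], the kernel $\tilde K$ of the other particles comes from a rational $\mathrm{SL}(2,\mathbb R)$ gauge transformation of $(\mathrm{Ai},\mathrm{Ai}')$. It is therefore a rapidly decaying kernel (22), and it is entire.

Its diagonal is a ratio of Gram determinants of translates of $\mathrm{Ai}$ in $L^2(0,\infty)$. Distinct translates are linearly independent, so the real zeros of $\tilde K(x,x)$ are exactly the $t_j$. Hence *the law of the largest unconditioned particle determines the number and the loci of the conditioned ones.*

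The hard edge shows why Theorem 3 needs rapid decay. For the weight $e^{-x/(4N)}$ on $(0,\infty)$, a translation of the variables gives $\mathbb P(x_N>s)=e^{-s/4}$ for every $N$. The Bessel kernel with $\nu=0$ gives the same law [20]. The change of variable $x\mapsto1/x$ turns these into distinct kernels (22), with $\Psi$ bounded at $+\infty$, that share the determinant $e^{-1/(4s)}$.

## 6. Conclusion and perspectives

Under the tail condition (10), the law of the largest eigenvalue can be prescribed freely, and it fixes the weight at each given size. The proof rests on two monotonicity properties. That of $Z$ confines every solution near explicit reference matrices, and that of the flow (7) makes any two solutions coincide. The size can be recovered from a second eigenvalue. Within the rapidly decaying TW class it need not be known at all.

We close with questions that our arguments leave open.

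- Do the ensembles of Corollary 2 converge to the Airy process as $N\to\infty$? By Theorem 2 it suffices to examine $(x_1,x_2)$. The analogous statement for the exponential law is the convergence of the Laguerre kernel to the Bessel kernel.
- Is the Airy kernel the only projection of infinite rank and Christoffel–Darboux form that produces $F_2$, when no differential equation is assumed?
- The constant $1/(N(N-1))$ is sharp for existence. We do not know whether it is sharp for uniqueness, since the example of Proposition 2 is far from satisfying Eq. (10).
- For orthogonal and symplectic ensembles the analogue of $Z$ is still monotone, but we have no substitute for Lemma 2.
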